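# One Perturbation, Many Predictions: The Duality Between Mini-Batch SAM and Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) explain the robustness of Sharpness-Aware Minimization (SAM) by a duality with Adversarial Training (AT): a perturbation of the input can be imitated by a perturbation of the weights. This argument gives every example its own weight perturbation, whereas SAM shares one among a batch of $m$ examples. We determine what survives this sharing. The network itself can be flat and have no robustness. Nevertheless, for any network with a dense first layer $W$ and any distribution of inputs of norm at least $R$, the SAM objective at radius $\rho$ bounds the adversarial loss of an *ensemble drawn from the SAM ball*, at input radius
$$\epsilon=\frac{\rho R}{\|W\|\sqrt m}.$$
The bound loses only a factor $1+o(1)$ as $m\to\infty$ and $\rho/\|W\|\to0$, and this radius is optimal, including its constant. The attack carries a vanishing amount of noise in its amplitude, which we remove for classification error. We also answer the dual question, in which one input perturbation is shared by the $N$ pixels of a segmentation. On every distribution, optimal attacks on separate pixels can be merged with an arbitrarily small relative loss of success, so sharing gains the defender at most a factor $O(\sqrt N)$ in radius. No bound depends on the dimension or on a Lipschitz constant.

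## 1 Introduction

AT (Madry et al., 2018) perturbs inputs, and SAM (Foret et al., 2021) perturbs weights. Zhang et al. (2024) found that SAM alone improves adversarial robustness, and attributed this to the symmetric roles of $W$ and $x$ in a layer $Wx$. For one example, that symmetry is the identity
$$W(x+\delta)=\Big(W+\frac{W\delta x^\top}{\|x\|^2}\Big)x. \tag{1}$$

In practice, one weight perturbation must serve a whole batch. The equations $\Delta x_i=W\delta_i$ generally have no solution when the inputs are linearly dependent, and only large solutions when they are nearly dependent. Attacking just one example per batch loses a factor $m$ in the loss, however small the attack is. So (1) says little about the objective that SAM uses.

The same issue appears on the other side of the duality. Zhang et al. observe that attacks harm segmentation less than classification, and suggest that segmentation is more robust by nature. In that task, one *input* perturbation must serve every pixel. This leads to two questions:

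**(1) How much adversarial robustness does mini-batch SAM guarantee?**

**(2) How much robustness can segmentation gain because its pixels share an attack?**

Table 1 summarizes the answers. Square roots are expected for linear predictors with orthogonal gradients, by Pythagoras' theorem. We show that nonlinearity and correlation cannot make sharing more expensive for the attacker, provided robustness is measured after a suitable defense.

*Table 1. The worst-case cost of sharing a Euclidean perturbation.*

| Perturbed object | Shared by | Separate attacks are made against | Factor in radius |
|---|---|---|---|
| Weights | $m$ examples | the best ensemble in the SAM ball | $(1+o(1))\sqrt m$ |
| Input | $N$ pixels | the best predictor of each pixel | $\Theta(\sqrt N)$ |

Our contributions are as follows.

1. We prove a duality inequality for every batch size, with no independence or conditioning assumption on the input vectors (Theorem 4.2). It yields a classifier whose ordinary robust error is bounded by the SAM objective (Theorem 4.4).
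2. We find the asymptotically exact trade-off between batch size, attack radius and loss (Theorem 4.3).
3. We show that optimal attacks on different outputs merge into one attack, with squared norms adding up to a constant factor (Theorems 5.1 and 5.2).

## 2 Background and Related Work

### 2.1 Sharpness-Aware Minimization

Foret et al. (2021) observed that SAM depends on the number $m$ of examples sharing a perturbation. Andriushchenko and Flammarion (2022), Wen et al. (2023) and Luo et al. (2025) study this dependence in connection with generalization and implicit bias. At infinitesimal radius, the scale $1/\sqrt m$ is suggested by the variance of a mini-batch gradient; see, for example, Tan et al. (2026).

Zhang et al. (2024) prove that SAM favors a robust feature for a linear classifier on a particular distribution, with one weight perturbed. For general networks, transfers such as (1) appear in Petzka et al. (2021) and Ma and Ying (2021). The closest recent results are those of Yoo and Yoon (2025) and Walter et al. (2025). The former match input and weight perturbations example by example, using singular values of Jacobians. The latter bound the loss under attack by a last-layer Hessian trace and a Taylor remainder. Our bound uses the finite-radius, shared-perturbation objective itself and involves no derivatives.

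### 2.2 Adversarial Robustness

Randomized classifiers and minimax duality are established tools in this area (Meunier et al., 2021). Optimal adversarial risk for a single task has optimal-transport characterizations (Bhagoji et al., 2019; García Trillos et al., 2023). We use a finite version of this duality.

Arnab et al. (2018) documented the robustness of segmentation models. Mao et al. (2020) explained it by showing that first-order vulnerability scales as $1/\sqrt N$ for independent, centered task gradients, with a covariance correction for correlated tasks. Our result concerns optimal risk at finite radius, for arbitrary predictors and distributions. Isotropic noise, as in randomized smoothing (Cohen et al., 2019), also masks many attacks at once, but its norm grows with the input dimension.

Two proof ideas are borrowed. Removing one rank-one term from an inverse matrix is the standard Sherman–Morrison argument. Resolvents of reversible Markov chains, and the displacement bound we use for them, come from Ball's (1992) work on Markov type and cotype.

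## 3 Intuitive Understanding

Suppose each example $x_i$ has an attack $\delta_i$, and put $Y_i=\delta_ix_i^\top/\|x_i\|^2$. The centered sum of these matrices typically has norm at most about $\sqrt m\,\epsilon/R$. From the viewpoint of example $i$, this sum consists of its own attack and a random background contributed by the other examples.

The background can undo the attack. But it is independent of example $i$, so if it reliably undoes attacks, it is a *defense*. Thus either the batch loss is large, or randomizing the weights defeats the chosen attack. A minimax argument then gives one randomization that works against all attacks.

For this reasoning to be exact, the attack must act on the input *before* the background does. We arrange this for all examples at once by using the weights $W(I-S)^{-1}$, where $S$ is the combined perturbation. Each example then moves exactly along its own attack direction, with only a small error in amplitude.

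For segmentation there is no linear layer to exploit. Instead, we turn the optimal attack on each pixel into a Markov chain that preserves the data distribution, and run these chains together. Reversibility makes the squared displacements add. An energy estimate shows that the other chains cannot restore much of the information destroyed by any one of them.

## 4 Theoretical Results

### 4.1 The Model

Vector norms are Euclidean. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $\mathcal D$ be a distribution of pairs $(x,y)$, with $x\in\mathbb R^d$, $\|x\|\ge R>0$, and finitely many labels. It may be a population or a training set. The network has a dense first layer $W\ne0$, and its loss is $\ell(Wx,y)$. The function $\ell$ includes the biases and all later layers. We assume only that it is nonnegative, bounded and continuous. For bounded data, any nonnegative continuous loss can be truncated without changing the two objectives below.

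For a batch of $m$ independent samples, define
$$\mathrm{SAM}_m(\rho)=\mathbb E\max_{\|\Delta\|_F\le\rho}\frac1m\sum_{i=1}^m\ell\big((W+\Delta)x_i,y_i\big).$$
Perturbing the other layers as well can only increase this quantity. Our lower bounds on it therefore hold for the full SAM objective.

An **ensemble** is a probability measure $\nu$ on the SAM ball $\{V:\|V-W\|_F\le\rho\}$. It does not depend on the test input. For $0<\tau<1$, its adversarial loss is
$$\mathrm{AT}_\tau(\nu,\epsilon)=\mathbb E_{(x,y)}\max_{\|\delta\|\le\epsilon}\ \mathbb E_{V\sim\nu}\,\mathbb E_{\kappa}\ \ell\big(V(x+\kappa\delta),y\big),$$
where $\kappa$ is uniform on $[1-\tau,1+\tau]$. The attacker knows $\nu$, chooses the direction exactly, and controls the amplitude up to relative error $\tau$. If the loss is convex in the logits, Jensen's inequality transfers any upper bound on $\mathrm{AT}_\tau$ to the deterministic model that averages the logits.

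Two dimensionless quantities govern the results:
$$r=\frac{\rho}{\|W\|}\in(0,1),\qquad k=\Big(\frac{rR}{\epsilon}\Big)^2.$$
By (1), $k$ is the number of orthogonal single-example attacks that the SAM budget could pay for.

### 4.2 Mini-Batch SAM

We first show that a dimension-free guarantee cannot concern the network $W$ itself.

**Theorem 4.1 (Flatness without robustness).** *For every $m\ge1$, $\rho\in(0,1)$ and $\epsilon>0$, there is an instance with $W=I_5$, $R=1$ and a fixed loss $0\le\ell\le1$ such that $\mathrm{SAM}_m(\rho)\le3/m$, while the point mass at $W$ has $\mathrm{AT}_\tau=1$ at radius $\epsilon$ for every $\tau\le1/2$.*

An ensemble restores the duality. For $\lambda>1$ and an integer $n\ge1$, put $a=(\lambda^2-1)/2$, $p=\lceil n^{1/4}\rceil$, and
$$\alpha(\lambda,n)=\max\Big\{1-\frac1{\lambda^2},\ \ 1-\frac{p}{\sqrt{an}}-\frac{4/n+2/p}{a^2}\Big\}. \tag{2}$$
For each fixed $\lambda>1$, we have $\alpha(\lambda,n)\to1$ as $n\to\infty$.

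**Theorem 4.2 (Mini-batch duality).** *Suppose that*
$$\lambda\sqrt n+1\le\frac{1-r}{(1+r)(1+\tau)}\sqrt k. \tag{3}$$
*Then there is an ensemble $\nu$ such that, for every batch size $m$,*
$$\mathrm{SAM}_m(\rho)\ \ge\ \alpha(\lambda,n)\,\beta\,\min\Big\{1,\frac nm\Big\}\,\mathrm{AT}_\tau(\nu,\epsilon),
\qquad \beta=\frac{\tau(1-r)^2}{(\tau+r)(1+r)}.$$

For example, take $\lambda=2$, $\tau=1/2$ and $n=m$. Whenever $\rho\le\|W\|/20$, some ensemble satisfies
$$\mathrm{AT}_{1/2}\Big(\nu,\frac{\rho R}{5\|W\|\sqrt m}\Big)\le2\,\mathrm{SAM}_m(\rho).$$
This includes batches much larger than the input dimension.

### 4.3 The Exchange Rate Between SAM and AT

Asymptotically, all the constant losses disappear.

**Theorem 4.3 (Sharp exchange rate).**

*(a) For every $\eta\in(0,1)$ there are $r_0,k_0>0$, depending only on $\eta$, with the following property. If $r\le r_0$ and $k\ge k_0$, then some ensemble satisfies*
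$$\mathrm{SAM}_m(\rho)\ge(1-\eta)\min\Big\{1,\frac km\Big\}\,\mathrm{AT}_{\sqrt r}(\nu,\epsilon)\qquad\text{for all }m.$$

*(b) For every $r\in(0,1)$, $k>0$, $m\ge1$ and $\zeta>0$, there is a binary linear classification problem with these parameters such that*
$$\mathrm{SAM}_m(\rho)\le\min\Big\{1,\frac{k}{m(1-r)^2(1-\sqrt r)^2}\Big\}+\zeta,$$
*while every ensemble has $\mathrm{AT}_{\sqrt r}(\nu,\epsilon)\ge1-\zeta$.*

The threshold $k=m$ is the radius $\epsilon=\rho R/(\|W\|\sqrt m)$. Up to this radius, SAM bounds the adversarial loss with asymptotic factor one. At $c>1$ times this radius, the best asymptotic factor is exactly $c^2$.

For classification error, the amplitude noise can be removed without reducing the radius. A randomized classifier is a Borel map $G$ into the probability simplex. Its ordinary robust error is
$$\mathrm{Err}(G,\epsilon)=\mathbb E\sup_{\|\delta\|\le\epsilon}\big(1-G(x+\delta)_y\big).$$

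**Theorem 4.4 (Ordinary robust error).** *Suppose $\ell(z,c)+\ell(z,c')\ge1$ for all $z$ and all labels $c\ne c'$. From the network and any ensemble $\nu$, without further data, one can define a classifier $G$ with*
$$\mathrm{Err}(G,\epsilon)\le\mathrm{AT}_\tau(\nu,\epsilon)$$
*for two classes, and with $\mathrm{Err}(G,\epsilon)\le2\,\mathrm{AT}_\tau(\nu,\epsilon)$ for any number of classes.*

The hypothesis holds for one minus the predicted probability, and for cross-entropy truncated at any level of at least one. For two classes, as $r\to0$ and $m\to\infty$, we obtain
$$\inf_G\mathrm{Err}\Big(G,\frac{\rho R}{\|W\|\sqrt m}\Big)\le(1+o(1))\,\mathrm{SAM}_m(\rho).$$
Thus the SAM objective pays for all the error that is unavoidable in AT at this radius, whatever the later layers compute.

### 4.4 Other Architectures

Theorem 4.2 needs a dense layer, since $W(I-S)^{-1}$ need not be a convolution when $W$ is. In a convolutional network, it applies to the features entering a dense layer. The comparison between shared and separate *weight* perturbations needs no architectural assumption.

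**Theorem 4.5.** *Let $L(\theta,\omega)$ be a bounded, nonnegative, measurable loss on examples $\omega$, continuous in a finite-dimensional parameter $\theta$. For every $\theta$, $\rho>0$, $m\ge1$ and $\lambda>1$, there is a probability measure $\nu$ on the $\rho$-ball around $\theta$ with*
$$\mathbb E\max_{\|\Delta\|\le\rho}\frac1m\sum_{i=1}^mL(\theta+\Delta,\omega_i)\ \ge\ \alpha(\lambda,m)\ \mathbb E_\omega\max_{\|\Delta\|\le\rho/(\lambda\sqrt m+1)}\mathbb E_{\theta'\sim\nu}L(\theta'+\Delta,\omega).$$

## 5 Semantic Segmentation

Now let $\mathcal D$ be a distribution of inputs $x\in\mathbb R^d$ with $N$ labels $y_1,\dots,y_N$, each from a finite set. No condition on $\|x\|$ is needed. Define
$$\mathrm{OPT}_i(\epsilon)=\inf_G\ \mathbb E\sup_{\|\delta\|\le\epsilon}\big(1-G(x+\delta)_{y_i}\big).$$
This is the best robust error for pixel $i$ as a classification task, against an attacker who targets that pixel alone.

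### 5.1 Merging Attacks

**Theorem 5.1 (Squared norms add).** *Let $\mathcal D$ have finite support, let $\epsilon_1,\dots,\epsilon_N\ge0$, and let $t\in(0,1)$. There is a randomized attack $(x,y)\mapsto\tilde x$ such that $\tilde x$ has the same distribution as $x$,*
$$\mathbb E\|\tilde x-x\|^2\le\frac{16}{t^2}\sum_{i=1}^N\epsilon_i^2\,\mathrm{OPT}_i(\epsilon_i),$$
*and, for every pixel $i$ and every classifier $G$,*
$$\mathbb E\big[1-G(\tilde x)_{y_i}\big]\ge(1-t)\,\mathrm{OPT}_i(\epsilon_i).$$

The attack does not depend on the model. Each pixel contributes to its cost only in proportion to that pixel's unavoidable error.

### 5.2 Comparison with Classification

For a segmentation model $F=(F_1,\dots,F_N)$, let
$$H_F(u,y)=\sum_{i=1}^N\big(1-F_i(u)_{y_i}\big)$$
be its expected number of wrong pixels at input $u$.

**Theorem 5.2.** *For every distribution $\mathcal D$, model $F$, radius $\epsilon>0$ and $\eta\in(0,1)$,*
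$$\mathbb E\sup_\delta\Big[H_F(x+\delta,y)-\frac{\eta^3\|\delta\|^2}{108\,\epsilon^2}\Big]\ge(1-\eta)\sum_{i=1}^N\mathrm{OPT}_i(\epsilon). \tag{4}$$
*In particular,*
$$\mathbb E\sup_{\|\delta\|\le11\eta^{-3/2}\epsilon\sqrt N}H_F(x+\delta,y)\ge(1-\eta)\sum_{i=1}^N\mathrm{OPT}_i(\epsilon). \tag{5}$$

The order $\sqrt N$ is necessary. Let $y$ be uniform on $\{\pm1\}^N$ and let $x=\epsilon y$. Then $\mathrm{OPT}_i(\epsilon)=1/2$, since the attacker can erase coordinate $i$. Yet the coordinatewise sign predictor makes at most $c^2N$ errors under any attack of norm $c\epsilon\sqrt N$.

When $N$ is comparable to $d$, the radius in (5) has the same order as the norm of isotropic noise. The stronger inequality (4) remains informative there, because its penalty depends on neither $N$ nor $d$.

All proofs are in Appendix A.

## 6 Conclusion

On both sides of the duality, sharing a perturbation costs at most a square root in radius. For SAM we identified the exact asymptotic exchange rate, and showed that the guarantee belongs to an ensemble around the network rather than to the network itself. For segmentation we bounded the advantage over pixelwise classification on every distribution.

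These results concern exact objectives, rather than SAM's one-step approximation, and they make no claim about generalization from a sample. The ensemble comes from a minimax argument, and the classifier in Theorem 4.4 involves global optimization. We do not give efficient algorithms for either.

## Impact Statement

This work is theoretical. Theorem 4.1 cautions against treating small first-layer mini-batch sharpness as a security certificate for a deployed network.

## A Proofs

We use the following minimax theorem (Fan, 1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If a real function $J$ is affine in each variable and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}J=\sup_{\mathcal Y}\min_{\mathcal X}J$.

The next lemma constructs the background described in Section 3.

**Lemma A.1.** *Let $\omega_1,\dots,\omega_n$ be i.i.d., and let $Y_i=Y(\omega_i)$ lie in a finite-dimensional Euclidean space, with $\|Y_i\|\le b$. For every $\lambda>1$, there are a random vector $S$ and a probability measure $\nu_0$ on the centered ball of radius $\lambda b\sqrt n$ such that, as measures,*
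$$\mathrm{Law}(S-Y_i\mid\omega_i)\ge\alpha(\lambda,n)\,\nu_0\qquad\text{for every }i.$$
*The vector $S$ may use additional independent randomness.*

*Proof.* Rescale so that $b=1$. We give one construction for each term in (2), and use the one with the larger value.

For the first term, take $S=\mathbb EY+\sum_j(Y_j-\mathbb EY)$. Then $S-Y_i=\sum_{j\ne i}(Y_j-\mathbb EY)$ is independent of $\omega_i$. Its law does not depend on $i$, and its second moment is at most $n$. By Markov's inequality, it lies in the required ball with probability at least $1-\lambda^{-2}$. Let $\nu_0$ be its law conditioned on that event.

For the second term, let $\Pi$ be the orthogonal projection onto the span of the top $p$ eigenvectors of $\mathrm{Cov}(Y)$. If the dimension is less than $p$, take $\Pi=I$. Put $Z_j=(I-\Pi)(Y_j-\mathbb EY)$. Independently, let $U$ be uniform on the centered ball of radius $\sqrt{an}+1$ in the range of $\Pi$. Define
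$$S=(I-\Pi)\mathbb EY+\sum_jZ_j+U.$$
Then
$$S-Y_i=Q_i+(U-\Pi Y_i),\qquad Q_i=\sum_{j\ne i}Z_j.$$
The two terms are orthogonal and conditionally independent given $\omega_i$. Moreover, $Q_i$ is independent of $\omega_i$.

The covariance $C$ of $Z_j$ satisfies $\operatorname{tr}C\le1$ and $\|C\|\le1/p$. Since $\|Z_j\|\le2$, we also have $\mathbb E\|Z_j\|^4\le4$. Hence $\mathbb E\|Q_i\|^2\le n$ and
$$\mathrm{Var}\|Q_i\|^2=(n-1)\mathrm{Var}\|Z_1\|^2+2(n-1)(n-2)\operatorname{tr}C^2\le4n+\frac{2n^2}p.$$
By Chebyshev's inequality, the event $\|Q_i\|^2\le(1+a)n$ has probability at least $1-(4/n+2/p)/a^2$.

Given $\omega_i$, the vector $U-\Pi Y_i$ is uniform on a ball containing the centered ball of radius $\sqrt{an}$. Its law therefore dominates the uniform law on that smaller ball, with coefficient at least
$$\Big(\frac{\sqrt{an}}{\sqrt{an}+1}\Big)^p\ge1-\frac p{\sqrt{an}}.$$
Let $\nu_0$ be the convolution of this uniform law with the law of $Q_i$ conditioned on $\|Q_i\|^2\le(1+a)n$. By orthogonality, it is supported on vectors of squared norm at most $(1+2a)n=\lambda^2n$. The product of the two coefficients is at least the second term in (2). ∎

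### A.1 Proof for Theorem 4.1

Take $M\ge\max\{3,m^3\}$. For $1\le j\le M$, put $t_j=j/M$ and
$$x_j=(1,t_j,0,0,0),\qquad \delta_j=\tfrac\epsilon2(0,0,1,t_j,t_j^2).$$
Let $\mathcal D$ be uniform on the $x_j$, all with the same label. Define the segments
$$\Gamma_j=\{x_j+\kappa\delta_j:\tfrac12\le\kappa\le\tfrac32\},\qquad\Gamma=\bigcup_j\Gamma_j.$$

Fix $V$ with $\|V-I\|_F\le\rho$. The points $Vx_j$ are collinear. Their second coordinates are distinct, because $V_{22}\ge1-\rho>0$. Each segment has constant second coordinate, so it contains at most one of these points.

No line meets three different segments. Indeed, the last three coordinates of the intersection points would be three collinear vectors, and these vectors are linearly independent by the Vandermonde determinant. Thus at most two of the $Vx_j$ lie in $\Gamma$.

The third smallest of the distances $\operatorname{dist}(Vx_j,\Gamma)$ is therefore a positive continuous function of $V$. Let $\sigma>0$ be its minimum over the SAM ball, and set
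$$\ell(z,y)=\big(1-\operatorname{dist}(z,\Gamma)/\sigma\big)_+.$$
Every $V$ in the ball has positive loss on at most two support points. A batch contains a repeated point with probability at most $m^2/M$, so
$$\mathrm{SAM}_m(\rho)\le\frac2m+\frac{m^2}M\le\frac3m.$$
At $V=I$, the attack $\delta_j$ has norm at most $\epsilon$ and gives loss one for every allowed amplitude. ∎

### A.2 Proof for Theorem 4.2

**Step 1: Fix an attack.** Let $\pi$ range over distributions of $(x,y,\delta)$ with $(x,y)\sim\mathcal D$ and $\|\delta\|\le\epsilon$. Put
$$J(\nu,\pi)=\mathbb E_\pi\,\mathbb E_{V\sim\nu}\,\mathbb E_\kappa\,\ell\big(V(x+\kappa\delta),y\big).$$
The ensembles form a compact convex set under weak convergence, and $J$ is continuous in $\nu$ because $\ell$ is bounded and continuous. Choosing near-maximizers from a countable dense set of perturbations shows that $\sup_\pi J(\nu,\pi)=\mathrm{AT}_\tau(\nu,\epsilon)$. Therefore
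$$\min_\nu\mathrm{AT}_\tau(\nu,\epsilon)=\sup_\pi\min_\nu J(\nu,\pi).$$
It suffices to construct, for each $\pi$, an ensemble $\nu_\pi$ with
$$\mathrm{SAM}_m(\rho)\ge\alpha(\lambda,n)\,\beta\min\{1,n/m\}\,J(\nu_\pi,\pi). \tag{6}$$
A minimizer of $\mathrm{AT}_\tau(\cdot,\epsilon)$ then works for every $m$.

**Step 2: Build one weight perturbation.** Set
$$\xi_-=\frac{1-\tau}{1+r},\qquad\xi_+=\frac{1+\tau}{1-r},\qquad b=\frac{\xi_+\epsilon}R,\qquad u=\frac r{1+r}.$$
Condition (3) says that $(\lambda\sqrt n+1)b\le u$.

Draw $\max\{m,n\}$ independent tuples $\omega_i=(x_i,y_i,\delta_i,\xi_i)$, where $(x_i,y_i,\delta_i)\sim\pi$ and $\xi_i$ is independently uniform on $[\xi_-,\xi_+]$. The first $m$ supply the batch. Apply Lemma A.1, with the Frobenius norm, to
$$Y_i=\xi_i\,\frac{\delta_ix_i^\top}{\|x_i\|^2},\qquad1\le i\le n.$$
This gives a random matrix $S$ and a measure $\nu_0$.

Whenever $\|S\|_F\le u$, the matrix $I-S$ is invertible and
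$$\|W(I-S)^{-1}-W\|_F\le\|W\|\,\|(I-S)^{-1}\|\,\|S\|_F\le\|W\|\frac u{1-u}=\rho.$$
So $W(I-S)^{-1}$ is admissible in the SAM maximum. For the same reason, the law $\nu_\pi$ of $W(I-B)^{-1}$, with $B\sim\nu_0$, is an ensemble.

Since the loss is nonnegative,
$$
\begin{aligned}
\mathrm{SAM}_m(\rho)&\ge\frac1m\sum_{i\le\min\{m,n\}}\mathbb E\Big[\ell\big(W(I-S)^{-1}x_i,y_i\big);\ \|S\|_F\le u\Big]\\
&\ge\alpha(\lambda,n)\min\{1,n/m\}\ \mathbb E\,\ell\big(W(I-B-Y)^{-1}x,y\big).
\end{aligned} \tag{7}
$$
In the last line, $B\sim\nu_0$ is independent of $\omega=(x,y,\delta,\xi)$, and $Y=Y(\omega)$. We used the lemma and the fact that $\|B+Y\|_F\le u$ always.

**Step 3: Move the perturbation to the input.** Fix $B,x,y,\delta$, and write
$$T=(I-B)^{-1},\qquad\varphi(\kappa)=\frac{\langle x,T(x+\kappa\delta)\rangle}{\|x\|^2}.$$
The function $\varphi$ is affine. For $0\le\kappa\le1+\tau$,
$$|\varphi(\kappa)-1|\le\|T-I\|+b\|T\|\le\frac{\|B\|+b}{1-\|B\|}\le\frac u{1-u}=r. \tag{8}$$
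Direct multiplication gives
$$(I-B-Y)\,T(x+\kappa\delta)=x+\big(\kappa-\xi\varphi(\kappa)\big)\delta.$$
Thus, when $\xi$ equals $\xi(\kappa):=\kappa/\varphi(\kappa)$, we have the exact identity
$$(I-B-Y)^{-1}x=T(x+\kappa\delta). \tag{9}$$

By (8), the map $\kappa\mapsto\xi(\kappa)$ sends $[1-\tau,1+\tau]$ into $[\xi_-,\xi_+]$, and
$$\xi'(\kappa)=\frac{\varphi(0)}{\varphi(\kappa)^2}\ge\frac{1-r}{(1+r)^2}.$$
The density of $\xi$ is $(1-r^2)/(2(\tau+r))$. Restrict the integral over $\xi$ to the image of this map, change variables, and use (9):
$$
\begin{aligned}
\mathbb E_\xi\,\ell\big(W(I-B-Y)^{-1}x,y\big)
&\ge\frac{1-r^2}{2(\tau+r)}\cdot\frac{1-r}{(1+r)^2}\int_{1-\tau}^{1+\tau}\ell\big(WT(x+\kappa\delta),y\big)\,d\kappa\\
&=\beta\,\mathbb E_\kappa\,\ell\big(WT(x+\kappa\delta),y\big).
\end{aligned}
$$
Averaging and substituting into (7) proves (6). ∎

### A.3 Proof for Theorem 4.3

**(a)** Fix $\lambda>1$ with $\lambda^{-2}>1-\eta$. Take $\tau=\sqrt r$, and let $n$ be the largest integer satisfying (3). As $r\to0$ and $k\to\infty$,
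$$n/k\to\lambda^{-2},\qquad\alpha(\lambda,n)\to1,\qquad\beta\to1.$$
Since $n\le k$, we have $\min\{1,n/m\}\ge(n/k)\min\{1,k/m\}$ for every $m$. Theorem 4.2 gives the claim.

**(b)** Set $R=1$, $\rho=r$ and $\epsilon=r/\sqrt k$. Choose $0<\mu<(1-\sqrt r)\epsilon$, and put $g=(1-\sqrt r)\epsilon-\mu$. Let $j$ be uniform on $\{1,\dots,M\}$, and let $y$ be an independent uniform sign. Define
$$x=(e_j,\mu y)\in\mathbb R^{M+1},\qquad W=(0,\dots,0,1).$$
For $0<\sigma<(1-r)\min\{\mu,g/2\}$, let $\ell(z,y)$ be $\frac12-\frac{yz}{2\sigma}$ clipped to $[0,1]$. This loss is zero when $yz\ge\sigma$ and one when $yz\le-\sigma$.

Every $V$ in the SAM ball satisfies $V_{M+1}\ge1-r$ and $\sum_{j\le M}V_j^2\le r^2$. A clean example can have positive loss only if $|V_j|>(1-r)\mu-\sigma$. Separating out the batches with a repeated index gives
$$\mathrm{SAM}_m(\rho)\le\min\Big\{1,\frac{r^2}{m((1-r)\mu-\sigma)^2}\Big\}+\frac{m^2}M.$$

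Now use the input attack $\delta=(0,-\epsilon y)$. For every $\kappa\ge1-\sqrt r$,
$$yV(x+\kappa\delta)\le|V_j|-(1-r)g\le|V_j|-2\sigma.$$
The loss is one unless $|V_j|>\sigma$, which holds for at most $r^2/\sigma^2$ indices. Hence every ensemble satisfies
$$\mathrm{AT}_{\sqrt r}(\nu,\epsilon)\ge1-\frac{r^2}{\sigma^2M}.$$
Choose $\mu$ close to $(1-\sqrt r)\epsilon$, then $\sigma$ small, and finally $M$ large. ∎

### A.4 Proof for Theorem 4.4

Define the continuous functions
$$A(x,c)=\max_{\|\delta\|\le\epsilon}\mathbb E_{V\sim\nu}\mathbb E_\kappa\,\ell\big(V(x+\kappa\delta),c\big),\qquad A_c(z)=\min_{\|x-z\|\le\epsilon}A(x,c),$$
where the minimum ranges over all points of the ball.

Suppose $\|x-x'\|\le2\epsilon$, and put $\delta=(x'-x)/2$. The points $x+\kappa\delta$ and $x'-\kappa\delta=x+(2-\kappa)\delta$ have the same distribution. The hypothesis on $\ell$ therefore gives $A(x,c)+A(x',c')\ge1$ for $c\ne c'$. Consequently,
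$$A_c(z)+A_{c'}(z)\ge1\qquad(c\ne c'). \tag{10}$$
Also, $A_y(x+\delta)\le A(x,y)$ whenever $\|\delta\|\le\epsilon$.

For two classes, predict $-$ at $z$ with probability $\min\{1,A_+(z)\}$. By (10), the error probability is at most $A_y(z)$ for either label $y$.

For more classes, predict the first label minimizing $A_c(z)$. By (10), an error implies $A_y(z)\ge1/2$, so the error is at most $2A_y(z)$.

Take the supremum over $z=x+\delta$ and then the expectation. Since $\mathbb EA(x,y)=\mathrm{AT}_\tau(\nu,\epsilon)$, both bounds follow. ∎

### A.5 Proof for Theorem 4.5

Put $b=\rho/(\lambda\sqrt m+1)$. Fix a distribution $\pi$ of pairs $(\omega,\Delta)$ with the given data marginal and $\|\Delta\|\le b$. Apply Lemma A.1 to $m$ independent pairs, with $Y_i=\Delta_i$.

Use $S$ as the batch perturbation whenever $\|S\|\le\rho$. As in (7), the batch objective is at least
$$\alpha(\lambda,m)\,\mathbb E_\pi\,\mathbb E_{B\sim\nu_0}L(\theta+B+\Delta,\omega).$$
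The law of $\theta+B$ is supported in the $\rho$-ball around $\theta$. The minimax argument in Step 1 of Section A.2 completes the proof. ∎

### A.6 Proof for Theorem 5.1

Let $\Omega$ be the support of $\mathcal D$. Write $\omega=(x,y)$ and $e_i=\mathrm{OPT}_i(\epsilon_i)$.

**Step 1: An exchangeable pair for each pixel.** Fix $i$. Each point $z\in\mathbb R^d$ determines the subset
$$\{\omega\in\Omega:\|x(\omega)-z\|\le\epsilon_i\}.$$
Only finitely many subsets occur. Consider the finite game in which the defender labels these subsets, the attacker assigns to each $\omega$ an occurring subset that contains it, and the payoff is the probability of mislabeling $y_i$.

The mixed value of this game is $e_i$. Indeed, a mixed defense defines a Borel classifier on $\mathbb R^d$ with the same worst-case error. Conversely, evaluating any classifier at one representative point for each subset gives a defense with no larger worst-case error.

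By minimax, there is a random subset $Z\ni\omega$ from which the Bayes error for predicting $y_i$ is $e_i$. Given $Z$, draw $\omega'$ independently from the conditional law of $\omega$. The pair $(\omega,\omega')$ is exchangeable and has three properties:

- $\|x-x'\|\le2\epsilon_i$, because both examples belong to $Z$.
- $\Pr(y_i\ne y_i')\le2e_i$, because each label differs from the Bayes prediction with probability $e_i$.
- Every randomized prediction of $y_i$ from $\omega'$ has error at least $e_i$, because $\omega'$ is generated from $Z$.

**Step 2: Merge the chains.** Let $P_i$ be the Markov kernel that proposes this $\omega'$ from $\omega$, and accepts only if $y_i'\ne y_i$. By exchangeability, $P_i$ is self-adjoint on $L^2(\mathcal D)$. For vector-valued functions on $\Omega$, write $\langle v,w\rangle=\mathbb E[v\cdot w]$ and
$$\mathcal E_i(v,w):=\langle v,(I-P_i)w\rangle=\tfrac12\mathbb E\big[(v(\omega)-v(\omega'))\cdot(w(\omega)-w(\omega'))\,\mathbf 1\{y_i\ne y_i'\}\big].$$
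These forms are positive semidefinite. By Step 1, $\mathcal E_i(x,x)\le4\epsilon_i^2e_i$.

Set $s=2/t^2$ and $\mathcal L=\sum_i(I-P_i)$, and define
$$K=(I+s\mathcal L)^{-1}=\frac1{1+sN}\sum_{j\ge0}\Big(\frac{s\sum_iP_i}{1+sN}\Big)^j.$$
The series shows that $K$ is a Markov kernel. It is self-adjoint, so it preserves $\mathcal D$. The attack draws $\tilde\omega\sim K(\omega,\cdot)$ and returns its input $\tilde x$.

Since $I-K=s\mathcal L(I+s\mathcal L)^{-1}\preceq s\mathcal L$,
$$\mathbb E\|\tilde x-x\|^2=2\langle x,(I-K)x\rangle\le2s\sum_i\mathcal E_i(x,x)\le\frac{16}{t^2}\sum_i\epsilon_i^2e_i.$$

**Step 3: Every attack survives.** Fix $i$ and a classifier $G$. Let $f(\omega)$ be the one-hot vector of $y_i$. Put $g(\omega)=G(x(\omega))$ and $h=Kg$. Both $g$ and $h$ take values in the probability simplex. The error under the merged attack is
$$q=1-\langle f,h\rangle.$$

At any point of $\Omega$, with $M=\max_ch_c$,
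$$h\cdot(g-h)\le M-M^2\le1-M\le1-h_{y_i}.$$
Using $s\mathcal Lh=g-h$, we obtain
$$s\,\mathcal E_i(h,h)\le\langle h,s\mathcal Lh\rangle=\langle h,g-h\rangle\le q. \tag{11}$$
Also, $\mathcal E_i(f,f)=\Pr(y_i\ne y_i')\le2e_i$.

Now use $h(\omega')$ to predict $y_i$ in the pair from Step 1. Then
$$e_i\le1-\mathbb E[f(\omega)\cdot h(\omega')]=q+\mathbb E\big[f(\omega)\cdot(h(\omega)-h(\omega'))\big]=q+\mathcal E_i(f,h).$$
The last equality uses exchangeability and the fact that $f(\omega)=f(\omega')$ when the labels agree. By Cauchy–Schwarz and (11),
$$e_i\le q+\sqrt{2e_iq/s}=q+t\sqrt{e_iq}.$$
If $q\le e_i$, this gives $q\ge(1-t)e_i$. Otherwise the conclusion is immediate. ∎

### A.7 Proof for Theorem 5.2

Put $t=2\eta/3$ and $\gamma=\eta^3/(108\epsilon^2)$, so that $16\gamma\epsilon^2/t^2=\eta/3$.

Fix $\zeta\in(0,1)$, and choose a bounded Borel set $E$ with $\Pr(x\in E)\ge1-\zeta$. On $E$, round $x$ measurably to a point $\hat x$ of a finite set, with $\|\hat x-x\|\le\zeta$. Let $\hat e_i$ be the optimal robust error at radius $\epsilon+\zeta$ for the law of $(\hat x,y)$ conditioned on $x\in E$. The $(\epsilon+\zeta)$-ball around $\hat x$ contains the $\epsilon$-ball around $x$, so
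$$\hat e_i\ge\mathrm{OPT}_i(\epsilon)-\zeta.$$

On $E$, round and then apply the attack of Theorem 5.1. Outside $E$, leave the input unchanged. Write $\hat e=\sum_i\hat e_i\le N$. By the triangle inequality in $L^2$, the left side of (4) is at least
$$\Pr(x\in E)\left[(1-t)\hat e-\gamma\Big(\zeta+\frac{4(\epsilon+\zeta)}t\sqrt{\hat e}\Big)^2\right]=(1-\eta)\hat e+O(\zeta).$$
The implied constant depends only on $N$, $\epsilon$ and $\eta$. Letting $\zeta\to0$ proves (4).

Finally, $0\le H_F\le N$. The bracket in (4) is nonnegative at $\delta=0$ and negative when $\|\delta\|^2>N/\gamma$. Its supremum can therefore be restricted to
$$\|\delta\|\le\sqrt{N/\gamma}\le11\eta^{-3/2}\epsilon\sqrt N.$$
Dropping the penalty proves (5). ∎
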